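\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\grad}{\mathrm{grad}\,}
\newcommand{\dgrad}{\overline{\mathrm{grad}}\,}

\title{A short convergence proof for dissipative schemes on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrete Riemannian gradient schemes approximate gradient flows on manifolds without ever increasing the energy. Celledoni, Eidnes, Owren and Ringholm showed that the gradient of a coercive $C^1$ energy tends to zero along the iterates, and that their accumulation points are critical. We prove this theorem from the dissipation identity and one passage to the limit in the tangent bundle. The proof uses no exponential map, no comparison of distances and no uniform continuity. An example shows that continuity of the retraction in its base point, which is standard but left implicit in the original statement, cannot be omitted.

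\textbf{Keywords}: Discrete gradients, gradient flows, retractions, Riemannian optimization, global convergence.

\textbf{Classification}: 49M37, 53B99, 65K10, 90C30
\end{abstract}

\section{Introduction}

A numerical method for a gradient system should reproduce the decay of the energy, especially when it is used to search for critical points. Discrete gradient methods do so for every step size, because they are built on an exact discrete chain rule. They were developed for conservative systems by Gonzalez \cite{gonzalez} and for dissipative ones by McLachlan, Quispel and Robidoux \cite{mqr}.

In \cite[Theorem 3.2]{grimm}, Grimm et al.\ prove that these methods drive the gradient of a coercive $C^1$ energy on $\mathbb{R}^n$ to zero. They sum two series to show that the steps and the discrete gradients tend to zero, and then compare the discrete gradient with the true one by uniform continuity. In \cite[Theorem 2]{ceor}, Celledoni, Eidnes, Owren and Ringholm extend the result to discrete Riemannian gradient (DRG) schemes. Their proof follows the same plan with an added geometric step: to estimate the distance between consecutive iterates, they expand the retraction against the exponential map in a normal neighbourhood. We know of no other proof in this generality. The convergence rates obtained later in $\mathbb{R}^n$ \cite{ehrhardt} and on manifolds \cite{zhou} require more of the energy, such as a Lipschitz gradient and convexity.

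The aim of this article is a simpler proof of the theorem in \cite{ceor}. Two consecutive iterates are the images under the retraction of two tangent vectors, and along a subsequence these vectors have the same limit. The pair of iterates therefore converges to a point of the diagonal, where the discrete gradient equals the gradient by definition. This observation replaces both the geometric step and the uniform continuity argument, so the proof is shorter than that of \cite{grimm} even in $\mathbb{R}^n$.

The ingredients are classical. The dissipation identity is used as in \cite{grimm,ceor}. Taking limits of consecutive iterates along a subsequence is the method of Zangwill's global convergence theorem \cite{zangwill}, and treating accumulation points before the full sequence of gradients is the order followed for line searches in \cite[Section 4.3]{absil}. The closest precedent on manifolds is the analysis of a proximal gradient method by Huang and Wei \cite[Theorem 3.1]{huang}, where smoothness of the retraction gives consecutive iterates a common subsequential limit. Our contribution is to show that this device suffices for DRG schemes. None of these earlier results is invoked in the proof.

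After fixing notation, we recall the gradient flow in Section 2. Section 3 contains the scheme, the theorem and its complete proof. Section 4, on which the proof does not depend, explains why the retraction has to be continuous. Section 5 concludes.

\subsection*{Notation and preliminaries}

We keep the symbols of \cite{ceor}, listed in Table \ref{tab:notation}.

\begin{table}[ht]
\caption{Notation}\label{tab:notation}
\begin{center}
\begin{tabular}{c l}
Symbol & Meaning\\
\hline
$(M,g)$ & connected finite-dimensional Riemannian manifold\\
$TM$, $T_pM$ & tangent bundle and its fibre over $p$\\
$0_p$ & origin of $T_pM$\\
$\|v\|$ & length $g(v,v)^{1/2}$ of $v\in TM$\\
$d_M$ & Riemannian distance\\
$\grad V$ & vector field with $g(\grad V,\cdot)=\mathrm{d}V$
\end{tabular}
\end{center}
\end{table}

The length is a continuous function on $TM$. If $v_k\in T_{p_k}M$ with $p_k\to p$ and $\|v_k\|\to0$, then $v_k\to0_p$ in $TM$, as one sees in a local orthonormal frame. The only geometric theorem we need is that of Hopf and Rinow \cite[Chapter 7]{docarmo}: \emph{if $M$ is geodesically complete, every bounded sequence in $M$ has a convergent subsequence.}

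\section{The problem}

Let $V:M\to\mathbb{R}$ be continuously differentiable. Solutions of the gradient flow
\begin{align}
\dot u=-\grad V(u),\qquad u(0)=u^0, \label{eq:flow}
\end{align}
lose energy according to
\begin{align}
\frac{\mathrm{d}}{\mathrm{d}t}V(u)=-\|\grad V(u)\|^2. \label{eq:decay}
\end{align}
DRG schemes satisfy an exact analogue of \eqref{eq:decay}, in which the gradient is replaced by a vector depending on two consecutive iterates. The task is to pass from the decay of that vector to the decay of $\grad V$.

\section{Numerical scheme}

The scheme is built from a retraction and a discrete gradient.

\begin{definition}\label{def:retraction}
A \emph{retraction} is a map $\phi$ from a subset of $TM$ to $M$ such that, for every $p\in M$:
\begin{itemize}
\item[(i)] its restriction $\phi_p$ to $T_pM$ is defined and smooth on an open ball about $0_p$, takes the value $p$ exactly at $0_p$, and has the identity as its differential there;
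\item[(ii)] $\phi$ is continuous at $0_p$ in the topology of $TM$.
\end{itemize}
\end{definition}

Retractions are usually required to be smooth on $TM$, which implies (ii). This is the convention in \cite[Section 4.1]{absil} and in the companion paper \cite[Definition 1]{companion} of \cite{ceor}. The definition printed in \cite{ceor} spells out only (i), but the proof there also relies on regularity in the base point. Section 4 shows that the theorem is false under (i) alone.

For each $p$, fix a neighbourhood $U_p$ of $0_p$ on which $\phi_p$ is a diffeomorphism onto its image, and let $\phi_p^{-1}$ denote the inverse.

\begin{definition}
Let $c:M\times M\to M$ be a centre function, meaning that $c(p,p)=p$. A \emph{discrete Riemannian gradient} of $V$ is a continuous map $\dgrad V:M\times M\to TM$, with $\dgrad V(p,q)\in T_{c(p,q)}M$, such that
\begin{align}
V(q)-V(p)&=g\big(\dgrad V(p,q),\,\phi_{c(p,q)}^{-1}(q)-\phi_{c(p,q)}^{-1}(p)\big), \label{eq:chain}\\
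\dgrad V(p,p)&=\grad V(p). \label{eq:consistent}
\end{align}
Equation \eqref{eq:chain} is required whenever its right-hand side is defined.
\end{definition}

For a sequence $\{u^k\}_{k\in\mathbb{N}}$ in $M$, write
\begin{align*}
c^k=c(u^k,u^{k+1}),\quad G_k=\dgrad V(u^k,u^{k+1}),\quad
x_k=\phi_{c^k}^{-1}(u^k),\quad y_k=\phi_{c^k}^{-1}(u^{k+1}).
\end{align*}
The DRG scheme for \eqref{eq:flow} with time steps $\tau_k>0$ is the equation
\begin{align}
y_k=x_k-\tau_kG_k \label{eq:scheme}
\end{align}
in $T_{c^k}M$. The vector $y_k$ is called $W(u^k,u^{k+1})$ in \cite{ceor}. As in that paper, the iterates are assumed to exist and to lie where the inverses are defined. The analogue of \eqref{eq:decay} is immediate.

\begin{proposition}\label{prop:dissipation}
Every solution of \eqref{eq:scheme} satisfies $V(u^k)-V(u^{k+1})=\tau_k\|G_k\|^2$.
\end{proposition}

\begin{proof}
By \eqref{eq:chain}, the left-hand side is $g(G_k,x_k-y_k)=g(G_k,\tau_kG_k)$.
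\end{proof}

\begin{definition}
The energy $V$ is \emph{coercive} if $V(p_k)\to\infty$ whenever $d_M(p_k,q)\to\infty$ for some fixed $q\in M$.
\end{definition}

We can now prove the convergence theorem.

\begin{theorem}[{\cite[Theorem 2]{ceor}}]\label{thm:main}
Let $M$ be geodesically complete, and let $V\in C^1(M)$ be coercive and bounded below. Let $\{u^k\}_{k\in\mathbb{N}}$ solve \eqref{eq:scheme}, where $0<\tau_{\min}\le\tau_k\le\tau_{\max}$ and $c^k\in\{u^k,u^{k+1}\}$ for each $k$. Then
\begin{align*}
\lim_{k\to\infty}\|\dgrad V(u^k,u^{k+1})\|=\lim_{k\to\infty}\|\grad V(u^k)\|=0.
\end{align*}
Moreover, $\{u^k\}$ has an accumulation point, and all its accumulation points are critical points of $V$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:dissipation}, $V(u^k)$ is nonincreasing. It is bounded below, so its decrements $\tau_k\|G_k\|^2$ tend to zero, and $\tau_k\ge\tau_{\min}$ gives $\|G_k\|\to0$. Since one of $x_k,y_k$ is zero, \eqref{eq:scheme} shows that both have length at most $\tau_{\max}\|G_k\|$.

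Coercivity and $V(u^k)\le V(u^0)$ imply that the iterates, and with them the centres, are bounded. Take any subsequence. By the Hopf--Rinow theorem it has a further subsequence along which $c^k$ converges to some $p$. Along it, $x_k\to0_p$ and $y_k\to0_p$, so continuity of $\phi$ at $0_p$ yields
\begin{align}
u^k=\phi(x_k)\to p,\qquad u^{k+1}=\phi(y_k)\to p. \label{eq:limit}
\end{align}
Along the same indices, \eqref{eq:consistent} and the continuity of $\grad V$ and $\dgrad V$ give
\begin{align*}
\lim\|\grad V(u^k)\|=\|\grad V(p)\|=\|\dgrad V(p,p)\|=\lim\|G_k\|=0.
\end{align*}
As the first subsequence was arbitrary, $\|\grad V(u^k)\|\to0$ along the whole sequence. Hence every accumulation point is critical, and \eqref{eq:limit} exhibits one.
\end{proof}

\noindent\textbf{Remark:} Other centres can be treated in the same way. Drop the condition on $c^k$, and suppose instead that $\phi$ is continuous on all of $TM$ and that the $x_k$ lie in a compact subset of $TM$. Choose the further subsequence so that $x_k\to x$. Then $y_k\to x$ by \eqref{eq:scheme}, so \eqref{eq:limit} holds with $p=\phi(x)$, and the proof ends as before. In particular, let $\phi=\exp$, inverted along minimizing geodesics, so that $\|x_k\|=d_M(c^k,u^k)$. Since the iterates are bounded, the theorem then holds for every bounded sequence of centres. This includes the centres on the geodesic from $u^k$ to $u^{k+1}$ considered in the remark after \cite[Theorem 2]{ceor}, and also every continuous centre function $c$.

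\section{Continuity of the retraction}

The proof in \cite{ceor} uses the estimate
\begin{align}
d_M\big(c^k,\phi_{c^k}(v)\big)\le\|v\|+o(\|v\|) \label{eq:uniform}
\end{align}
while the base point $c^k$ varies, and so it needs the remainder to be uniform in $k$. One may assume this uniformity in place of condition (ii) of Definition \ref{def:retraction}. Our proof still applies, because \eqref{eq:uniform} with $v=x_k$ and $v=y_k$ gives \eqref{eq:limit}. The following example shows that some such assumption is necessary.

Let $M=\mathbb{R}\times(\mathbb{R}/2\pi\mathbb{Z})$ be the flat cylinder, and let $V(r,\theta)=f(r)$, where $f(r)=r$ for $r\ge0$ and $f(r)=r+r^2e^{1/r}$ for $r<0$. Then $M$ is complete, and $V$ is smooth, coercive and bounded below. Put
\begin{align*}
\rho(r,\delta)=\cos^2 2\delta+r^2\sin^2 2\delta,\qquad
\lambda(r)=\begin{cases}r^{-4},&r\ne0,\\0,&r=0.\end{cases}
\end{align*}
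For $p=(r,\theta)$ and $(a,b)\in T_pM=\mathbb{R}^2$, define
\begin{align*}
\phi_p(a,b)=\big(r+a\rho(r,\delta),\,\theta+\delta\big),\qquad
\delta=\arctan\big(b+\lambda(r)a^2\big).
\end{align*}
Each $\phi_p$ is smooth and sends $0_p$ to $p$. Its differential there is the identity, since $\rho(r,0)=1$. If $\phi_p(a,b)=p$, then $\delta=0$, hence $a=0$, hence $b=0$. Thus (i) holds.

Take $U_p=\mathbb{R}^2$ if $r\neq0$ and $U_p=\{|b|<1\}$ if $r=0$. Then $\phi_p$ is a diffeomorphism from $U_p$ onto the strip of points $(r',\theta+\delta)$ with $|\delta|<\pi/2$ or $|\delta|<\pi/4$, respectively. Indeed, $\rho(r,\delta)>0$ there, and the inverse is
\begin{align*}
a=\frac{r'-r}{\rho(r,\delta)},\qquad b=\tan\delta-\lambda(r)a^2.
\end{align*}
For $q=(r',\theta')$, set $c(p,q)=p$ and
\begin{align*}
\dgrad V(p,q)=\left(\rho(r,\theta'-\theta)\int_0^1f'\big(r+t(r'-r)\big)\,\mathrm{d}t,\ 0\right).
\end{align*}
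This map is smooth on $M\times M$ and satisfies \eqref{eq:consistent}. The formula for $a$ gives \eqref{eq:chain}.

Finally, let $\tau_k=1$ and
\begin{align*}
u^k=(r_k,k\pi/4),\qquad r_0=\tfrac12,\qquad r_{k+1}=r_k-r_k^4.
\end{align*}
The $r_k$ are positive and decrease to $0$, and $G_k=(r_k^2,0)$. For the vector $-G_k\in T_{u^k}M$ we have $\delta=\arctan1=\pi/4$, so
\begin{align*}
\phi_{u^k}(-G_k)=\big(r_k-r_k^4,\,(k+1)\pi/4\big)=u^{k+1}.
\end{align*}
The sequence therefore solves \eqref{eq:scheme}. Each $u^{k+1}$ also lies in a normal neighbourhood of $u^k$, as is assumed in \cite{ceor}. Nevertheless $\|\grad V(u^k)\|=1$ for all $k$, and none of the eight accumulation points $(0,j\pi/4)$ is critical. The only hypothesis of Theorem \ref{thm:main} that fails is (ii).

\section{Conclusion and outlook}

The convergence theorem for DRG schemes follows from the dissipation identity, the Hopf--Rinow theorem, and two continuity properties: that of the retraction at the zero section and that of the discrete gradient at the diagonal. Both endpoint choices of centre are handled at once, and the assumption in \cite{ceor} that the iterates lie in normal neighbourhoods of the centres is not needed.

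Like the original proof, ours gives no rate of convergence. It also leaves open whether arbitrary centre functions are admissible for a general retraction without the compactness assumed in the remark after Theorem \ref{thm:main}.

\end{document}
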